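\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\row}{\mathrm{row}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Sparse plus Low-Rank Kernel Approximation\\ in the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel matrix is nearly of low rank at large bandwidths and nearly sparse at small ones, so it is natural to approximate it by a sum of the two forms. Perturbation bounds for the resulting eigenvectors depend on the spectral norm of the error. We give a deterministic polynomial-time algorithm whose spectral error, on every symmetric $n\times n$ matrix, is within a factor $1+\varepsilon$ of that of the best sum of a rank-$k$ matrix and a matrix with $d$ nonzeros per row. Once $n\ge k^3d^5$, its output has rank $O(k\sqrt d/\varepsilon)$ and $O(nd/\varepsilon^2)$ nonzeros. The sparsity pattern is not given, and no incoherence, gap or noise model is assumed. We also compute a single matrix with $4dn$ nonzeros that competes, up to factors depending only on $d$, for all ranks and all unitarily invariant norms at once. It loses a factor $O(\sqrt d)$ in each singular value, and we prove that this loss is unavoidable.
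\end{abstract}

\section{Introduction}

Kernel methods work with an $n\times n$ matrix $K$ that is expensive to store and to multiply by. The Nystr\"om method~\cite{WS} replaces $K$ by a matrix of low rank, which is inadequate when the spectrum decays slowly. Other schemes therefore add a spectral shift~\cite{Wang}, exploit clusters in the data~\cite{MEKA}, or add a block-diagonal or sparse term to the low-rank one~\cite{SG,SH}.

Mitz and Shkolnisky~\cite{MS} placed several of these schemes in one framework. They keep a subset $K^s$ of the entries of $K$, such as a block, a band or the largest entries, and treat $K-K^s$ as a perturbation. Their eigenvector bounds are expressed through $\norm{K-K^s}_2$, so they advise choosing a simple $K^s$ that makes this norm small. In their experiments the best choice depends on the kernel, and they suggest arranging the data so as to create a useful structure.

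This raises the question of whether the best structure can be found from the matrix itself. We take as a benchmark
\begin{equation}\label{eq:opt}
\opt_{k,d}(K)=\inf\big\{\norm{K-L-S}_2:\ \rank L\le k,\ S\text{ has at most $d$ nonzeros per row}\big\},
\end{equation}
where $L$ and $S$ are symmetric. The competitors include the Nystr\"om approximation and its shifted version. They also include band and block-diagonal matrices under every ordering of the data, with arbitrary values and an arbitrary low-rank correction.

Three features make~\eqref{eq:opt} difficult. The best $L$ may be arbitrarily larger than the error, and may be concentrated on a few points. The best $S$ need not consist of entries of $K$ (Section~\ref{sec:examples}). Finally, the optimal residual may have Frobenius norm of order $\sqrt n\,\opt_{k,d}$, so a Frobenius guarantee does not yield a spectral one that is independent of $n$.

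We prove three results, for every symmetric $K$. The first is a local search that computes a decomposition with error $O(\sqrt d)\opt_{k,d}$, with rank $6k$, and with $2d$ nonzeros per row outside one block whose size does not depend on $n$. The second, our main result, reduces the error to $(1+\varepsilon)\opt_{k,d}$, using rank $O(k\sqrt d/\varepsilon)$ and $O((nd+k^3d^6)/\varepsilon^2)$ nonzeros. The third is an analogue of the Eckart--Young--Mirsky theorem: one sparse matrix serves all ranks and all unitarily invariant norms. All three bounds carry an additive tolerance $\tau$, on which the runtime depends only through $\log(1/\tau)$. We know of no earlier polynomial-time relative-error bound for~\eqref{eq:opt} on arbitrary matrices when both terms are present.

Section~\ref{sec:prelim} fixes notation and reviews earlier bounds. Section~\ref{sec:coarse} describes the local search, and Section~\ref{sec:main} states the main theorem and its consequence for eigenvectors. Section~\ref{sec:universal} treats all ranks at once. Section~\ref{sec:examples} gives two examples, including the lower bound, and Section~\ref{sec:summary} lists what remains open. The proofs are in the appendices.

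\section{Preliminaries}\label{sec:prelim}

\subsection{Sparse plus low-rank decompositions}

Throughout, $K\in\mathbb R^{n\times n}$ is symmetric, $k\ge0$ and $1\le d\le n$ are integers, and $O(\cdot)$ hides absolute constants only. A matrix, or a set of positions, is \emph{$q$-sparse} if it has at most $q$ nonzeros (positions) in each row and in each column. A \emph{$(k,d,\delta)$-decomposition} of $K$ is a sum of symmetric matrices
\[
K=L+S+N,\qquad \rank L\le k,\qquad S\text{ is $d$-sparse},\qquad \norm N_2\le\delta .
\]
One exists for every $\delta>\opt_{k,d}(K)$.

The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros, and $\norm A_*$ is their sum. We write $A_j$ for row $j$, and $A_{H,:}$ for the rows in a set $H$. The matrix $A|_\Omega$ agrees with $A$ on the positions in $\Omega$ and is zero elsewhere. We set
\[
\norm A_\row=\max_j\norm{A_j}_2\le\norm A_2,\qquad
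\norm A_\infty=\max_j\norm{A_j}_1,\qquad
|A|_1=\sum_{i,j}|A_{ij}| .
\]
If $A$ and $\Omega$ are symmetric and $\Omega$ is $q$-sparse, then Gershgorin's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mask}
\norm{A|_\Omega}_2\le\norm{A|_\Omega}_\infty\le\sqrt q\,\norm A_\row .
\end{equation}
If $\Pi$ is an orthogonal projector whose diagonal entries are at most $\alpha$, and $x$ has at most $q$ nonzeros, then
\begin{equation}\label{eq:inc}
\norm{\Pi x}_2^2\le\alpha q\norm x_2^2,
\end{equation}
because the principal submatrix of $\Pi$ on the support of $x$ has trace at most $\alpha q$.

\subsection{Existing error bounds}

For $d=0$, the truncated eigendecomposition solves~\eqref{eq:opt}. For $k=0$, entrywise sampling~\cite{AM,BKKS} gives spectral error bounds in terms of norms of $K$, rather than in terms of the optimum.

With both terms present, the problem is a form of robust principal component analysis. The recovery theorems of~\cite{CSPW,CLMW,HKZ,ANW} require the low-rank term to be incoherent or to have no large entries. The closest work that makes no such assumption is that of Musco, Musco and Woodruff~\cite{MMW}. For a \emph{given} pattern with $d$ positions per row, they use rank $O(kd/\varepsilon)$ and exceed the optimal squared Frobenius error by $\varepsilon\norm K_F^2$. For a given pattern and zero error, Razenshteyn, Song and Woodruff~\cite{RSW} need time $n^{O(dk^2)}$. Recent papers that also choose the pattern~\cite{Erm,TJZ} work in the Frobenius norm.

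The idea of replacing an incoherence assumption by setting aside some rows and columns appears in the work of Kelner et al.~\cite{KLLST} on matrix completion from random entries.

\subsection{Reweighting and sparsification}

Our upper bounds rely on two published results.

\begin{proposition}[Cohen et al.~{\cite[Lemma 1]{CLMMPS}}]\label{prop:weights}
Let $A$ have rank at most $r$, and let $\alpha>0$. There is a diagonal matrix $V$ with entries in $[0,1]$, at most $r/\alpha$ of which differ from $1$, such that the orthogonal projector onto the range of $VA$ has all its diagonal entries at most $\alpha$.
\end{proposition}

\begin{proposition}[Batson, Spielman and Srivastava~\cite{BSS}]\label{prop:bss}
Given $v_1,\dots,v_m\in\mathbb R^p$ and $0<\gamma<1$, one can compute in deterministic polynomial time weights $s_i\ge0$, of which $O(p/\gamma^2)$ are nonzero, such that
\[
(1-\gamma)\sum_i v_iv_i^T\preceq\sum_i s_iv_iv_i^T\preceq(1+\gamma)\sum_i v_iv_i^T .
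\]
\end{proposition}

\section{Reducing the size of the perturbation}\label{sec:coarse}

Our first task is to remove from $K$ the parts of $L$ and $S$ that are much larger than the error. The analysis rests on the following fact: a low-rank matrix that is small off a sparse pattern is small on all but a few of its rows.

\begin{proposition}\label{prop:structure}
Let $\Delta$ be a possibly rectangular matrix of rank at most $r$. Suppose that $\norm{\Delta|_{\Omega^c}}_2\le b$ for some $q$-sparse set $\Omega$. Then there is a set $H$ of at most $4qr$ rows such that $\norm{\Delta_{H^c,:}}_F\le2b\sqrt r$.
\end{proposition}

See Appendix~\ref{app:structure} for the proof.

We now describe the local search. Its input is $K$, $d$ and a target error $\delta>0$. It is not told $k$. Put
\begin{equation}\label{eq:const}
\beta=\frac{10^{-5}}d,\qquad \theta=4\beta,\qquad \nu=\frac{\beta\sqrt d}2,
\end{equation}
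and multiply $K$ by $\nu/\delta$. The state consists of a symmetric $2d$-sparse matrix $S_0$ and weights $W=\operatorname{diag}(2^{-h_1},\dots,2^{-h_n})$, with integers $h_j\ge0$. Initially $S_0=0$ and $W=I$. Define
\[
X=WS_0W,\qquad M=WKW-X,\qquad P=M^2(I+M^2)^{-1},\qquad R=M(I+M^2)^{-1}.
\]
Call a row \emph{full} if $X$ has $2d$ nonzeros in it. The search applies the following moves, in any order, until none applies.
\begin{enumerate}
\item[(a)] If $P_{jj}>\beta$, increase $h_j$ by one.
\item[(b)] If $h_j>0$ and $P_{jj}<\beta/60$, decrease $h_j$ by one.
\item[(c)] If $|R_{ij}|>2\theta$ and neither row $i$ nor row $j$ is full, replace $X_{ij}$ and $X_{ji}$ by $X_{ij}+R_{ij}$.
\item[(d)] If $X_{ij}\ne0$ and $|X_{ij}+R_{ij}|<\theta/2$, replace $X_{ij}$ and $X_{ji}$ by $0$.
\end{enumerate}
Moves (a) and (b) keep $S_0$ fixed, and moves (c) and (d) keep $W$ fixed. We will show that each move lowers the potential
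\begin{equation}\label{eq:F}
F=\log\det(I+M^2)+\theta^2\nnz(X)+\frac\beta2\sum_jh_j .
\end{equation}
The first term is the log-det surrogate for the rank~\cite{FHB}, and moves (c) and (d) are hard-thresholding steps~\cite{BD}. Move (a) enforces incoherence, in the spirit of Proposition~\ref{prop:weights}. Move (b) lets a point recover its weight, so that the number of down-weighted points does not grow with $\norm K_2/\delta$.

Although $F$ is not convex, every state at which the search stops is a good one. Let $J=\{j:h_j>0\}$ in that state.

\begin{proposition}[Outcome of the local search]\label{prop:coarse}
There is an absolute constant $C_0\ge1$ such that the following holds. The search stops after $O(nd^2\log(2+\norm K_2/\delta))$ moves. It yields symmetric matrices $L_0,S_0,Y_0$, supported on $J^c\times J^c$, such that $S_0$ is $2d$-sparse and
\[
K=L_0+S_0+Y_0\ \text{ on }J^c\times J^c,\qquad
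\norm{Y_0}_2\le C_0\sqrt d\,\delta,\qquad \norm{Y_0}_\row\le C_0\delta .
\]
If $K$ has a $(k,d,\delta)$-decomposition, then $\rank L_0\le2k$ and $|J|\le C_0kd$.
\end{proposition}

The rows in $J$ can then be compressed separately, which gives a decomposition of the whole matrix.

\begin{proposition}\label{prop:whole}
Suppose that $K$ has a $(k,d,\delta)$-decomposition. Given $K,k,d,\delta$, one can compute in polynomial time a set $G$ of $O(kd^2)$ indices and symmetric matrices with $K=L_1+S_1+Y_1$, such that $S_1-S_0$ is supported on $G\times G$ and
\[
\rank L_1\le6k,\qquad \norm{Y_1}_2=O(\sqrt d\,\delta),\qquad \norm{Y_1}_\row=O(\delta).
\]
\end{proposition}

These two propositions are proved in Appendices~\ref{app:coarse} and~\ref{app:whole}.

\section{Near-optimal kernel approximation}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $K\in\mathbb R^{n\times n}$ be symmetric, let $0<\varepsilon<1$ and let $\tau>0$. Given $k$ and $d$, a deterministic algorithm computes symmetric matrices $\widehat L$ and $\widehat S$ with
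\[
\norm{K-\widehat L-\widehat S}_2\le(1+\varepsilon)\opt_{k,d}(K)+\tau,
\]
in time polynomial in $n$, $1/\varepsilon$ and $\log(2+\norm K_2/\tau)$. The output can be required to satisfy either of the following:
\begin{enumerate}
\item[(i)] $\rank\widehat L=O(k\sqrt d/\varepsilon)$ and $\nnz(\widehat S)=O\big((nd+k^3d^6)/\varepsilon^2\big)$;
\item[(ii)] $\rank\widehat L=O(kd/\varepsilon)$ and $\nnz(\widehat S)=O(nd/\varepsilon^2)$.
\end{enumerate}
\end{theorem}

A competitor in~\eqref{eq:opt} stores about $n(k+d)$ numbers. For fixed $\varepsilon$ and $n\ge k^3d^5$, the output in (i) stores $O(n(k\sqrt d+d))$ numbers. This is within a constant factor of the competitor when $d\ge k^2$ or $d=O(1)$, and it is always $O(n(k+d)^{3/2})$. The cost of a matrix-vector product obeys the same bounds.

The algorithm starts from the residual $Y_1$ of Proposition~\ref{prop:whole}. Since this residual is bounded, the rank and the sparsity can now be relaxed to norms. For a suitable absolute constant $C_1\ge1$, we solve over symmetric matrices the convex program
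\begin{equation}\label{eq:sdp}
\begin{aligned}
&\text{minimize}&&\norm{Y_1-Z-B-B'}_2\\
&\text{subject to}&&\norm Z_*\le C_1k\sqrt d\,\delta,\qquad
\norm B_\infty\le C_1\sqrt d\,\delta,\qquad
|B'|_1\le C_1k^{3/2}d^3\delta .
\end{aligned}
\end{equation}
The pairing of the nuclear norm with an $\ell_1$ norm goes back to~\cite{CSPW,CLMW}. Here we do not need the program to recover $L$ or $S$. We show only that its value is at most $\delta$, and that any feasible point can be rounded at a cost of $3\varepsilon\delta$. The proof is in Appendix~\ref{app:main}, and the runtime is discussed in Appendix~\ref{app:time}.

The matrix $\widehat K=\widehat L+\widehat S$ can serve as the unperturbed matrix in the formulas of~\cite{MS}. Even before any correction, its eigenpairs satisfy the following bounds, which allow repeated eigenvalues and crossovers.

\begin{corollary}
Let $\eta=(1+\varepsilon)\opt_{k,d}(K)+\tau$. Let $\lambda_i$ be the eigenvalues of $K$, and let $(\widehat\lambda_i,\widehat u_i)$ be orthonormal eigenpairs of $\widehat K$, both in descending order. Then $|\lambda_i-\widehat\lambda_i|\le\eta$ for all $i$. For every $g>0$, the vector $\widehat u_i$ lies within distance $2\eta/g$ of the span of the eigenvectors of $K$ with eigenvalues in $(\lambda_i-g,\lambda_i+g)$.
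\end{corollary}

The first claim is Weyl's inequality. It gives $\norm{(K-\lambda_iI)\widehat u_i}_2\le2\eta$, and the second claim follows by expanding $\widehat u_i$ in the eigenvectors of $K$.

\section{One sparse matrix for all ranks and norms}\label{sec:universal}

The sparse matrix in Theorem~\ref{thm:main} depends on $k$. For purely low-rank approximation, by contrast, a single eigendecomposition gives the optimum for every rank and every unitarily invariant norm. An approximate form of this property survives the addition of a sparse term. Note that $\opt_{k,d}(K)$ is the infimum of $\sigma_{k+1}(K-S)$ over symmetric $d$-sparse $S$.

\begin{theorem}\label{thm:universal}
There is an absolute integer constant $C$ such that the following holds. Given a symmetric $K$, an integer $d$ and $\tau>0$, one can compute in deterministic polynomial time a symmetric matrix $\widehat S$ with at most $4dn$ nonzeros such that
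\begin{equation}\label{eq:universal}
\sigma_{Cdk+1}(K-\widehat S)\le C\sqrt d\,\opt_{k,d}(K)+\tau\qquad\text{for all }k\ge0 .
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:universal}, joins the outputs of the local search at different values of $\delta$.

\begin{corollary}
Let $\widehat L_k$ be a best approximation of $K-\widehat S$ of rank at most $Cdk$, obtained by truncating its eigendecomposition. For every $k$, every unitarily invariant norm $\norm\cdot$, and all symmetric $L,S$ with $\rank L\le k$ and $S$ $d$-sparse,
\[
\norm{K-\widehat S-\widehat L_k}\le C^2d^{3/2}\norm{K-S-L}+\tau\norm I .
\]
\end{corollary}

Indeed, $\opt_{k+j,d}(K)\le\sigma_{j+1}(K-S-L)$ for all $j\ge0$. Split the singular values of $K-\widehat S-\widehat L_k$ into consecutive groups of size $Cd$, numbered $j=0,1,\dots$. By~\eqref{eq:universal}, those in group $j$ are at most $C\sqrt d\,\sigma_{j+1}(K-S-L)+\tau$. The claim follows from the monotonicity of the norm and the triangle inequality.

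\section{Examples}\label{sec:examples}

\subsection{Equidistant points}

The matrix $K=\frac12(\mathbf 1\mathbf 1^T+I)$ is a Gaussian kernel on the vertices of a regular simplex, and $\opt_{1,1}(K)=0$. Let $K^s$ consist of any symmetric set of at most $an$ entries of $K$, for instance the largest ones. By Tur\'an's theorem, there are at least $n/(a+1)$ indices among which no off-diagonal entry is kept. On these indices $K-K^s=\frac12(\mathbf 1\mathbf 1^T+D)$, where $D$ is diagonal with entries $\pm1$. Hence $\sigma_{r+1}(K-K^s)\ge\frac12$ for all $r\le n/(a+1)-2$.

Thus, selecting entries of $K$ and then adding a low-rank term achieves no finite approximation factor, even with much larger budgets.

\subsection{Separated clusters}

Let $K$ be block-diagonal, with $m$ blocks of size $b$, each equal to $\frac1b\mathbf 1\mathbf 1^T$, so that $n=mb$. This is the normalized kernel of $m$ tight and well-separated clusters. Clearly $\opt_{m,d}(K)=0$. For $d\ge3$ and all large even $b$, there is a $d$-regular graph on $b$ vertices whose nontrivial eigenvalues are at most $2\sqrt d$ in absolute value~\cite{Fri}. Placing its adjacency matrix, divided by $d$, in each block shows that $\opt_{1,d}(K)\le\opt_{0,d}(K)\le2/\sqrt d$. No single sparse matrix is good for both ranks.

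\begin{proposition}\label{prop:lower}
Let $a\ge1$ be an integer, $m\ge2(a+1)$ and $b\ge400a(a+1)$. If a symmetric matrix $\widehat S$ has at most $an$ nonzeros and $\sigma_{am+1}(K-\widehat S)=0$, then $\sigma_{a+1}(K-\widehat S)\ge3/4$.
\end{proposition}

See Appendix~\ref{app:lower} for the proof. In any bound of the form~\eqref{eq:universal}, the case $k=0$ keeps $\widehat S$ bounded as $\tau\to0$, so a limit point satisfies the bound with $\tau=0$. Taking $k=m$ and $k=1$ then shows that the factor multiplying $\opt_{k,d}$ must be at least $\frac38\sqrt d$. This holds even if the factors $4d$ and $Cd$ in the sparsity and the rank are replaced by arbitrary functions of $d$.

\section{Summary and future work}\label{sec:summary}

The spectral error of the best sparse plus low-rank approximation can be matched up to a factor $1+\varepsilon$ in polynomial time, without knowing the pattern, the ordering of the data or the bandwidth. A single sparse matrix also works for all ranks, at an optimal loss of order $\sqrt d$ in the singular values.

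The results have limitations. Theorem~\ref{thm:main} enlarges both budgets, and we do not know whether its factor $\sqrt d$ in the rank is necessary for polynomial-time algorithms. Proposition~\ref{prop:lower} concerns only the error factor in Theorem~\ref{thm:universal}, and not its factor $d$ in the rank. The algorithms read all of $K$, their constants are large, and we have not tested them numerically. A version that runs in nearly linear time in the number of entries would be of practical interest.

\begin{thebibliography}{99}
\bibitem{AM} D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM}, 54(2), 2007.
\bibitem{ANW} A. Agarwal, S. Negahban and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. arXiv:1102.4807.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.
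\bibitem{BD} T. Blumensath and M. E. Davies. Iterative thresholding for sparse approximations. \emph{J. Fourier Anal. Appl.}, 14, 2008.
\bibitem{BKKS} V. Braverman, R. Krauthgamer, A. Krishnan and S. Sapir. Near-optimal entrywise sampling of numerically sparse matrices. arXiv:2011.01777.
\bibitem{CLMW} E. J. Cand\`es, X. Li, Y. Ma and J. Wright. Robust principal component analysis? arXiv:0912.3599.
\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. arXiv:0906.2220.
\bibitem{CLMMPS} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem{DKK} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.
\bibitem{Erm} A. Ermakov. Pattern-based matrix analysis under permutations. arXiv:2611.17674.
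\bibitem{FHB} M. Fazel, H. Hindi and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In \emph{American Control Conference}, 2003.
\bibitem{Fri} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195, 2008.
\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang. Robust matrix decomposition with outliers. arXiv:1011.1518.
\bibitem{KLLST} J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661.
\bibitem{MS} R. Mitz and Y. Shkolnisky. A perturbation-based kernel approximation framework. arXiv:2009.02955.
\bibitem{MMW} C. Musco, C. Musco and D. P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. arXiv:1904.09841.
\bibitem{RSW} I. Razenshteyn, Z. Song and D. P. Woodruff. Weighted low rank approximations with provable guarantees. In \emph{STOC}, 2016.
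\bibitem{SH} H. Sang and J. Z. Huang. A full scale approximation of covariance functions for large spatial data sets. \emph{J. R. Stat. Soc. B}, 74(1), 2012.
\bibitem{MEKA} S. Si, C.-J. Hsieh and I. S. Dhillon. Memory efficient kernel approximation. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{SG} E. Snelson and Z. Ghahramani. Local and global sparse Gaussian process approximations. In \emph{AISTATS}, 2007.
\bibitem{TJZ} M. Tefagh, G. Jhanwar and M. Zarepisheh. Sparse plus low-rank matrix embedding with applications in cancer radiotherapy optimization. arXiv:2609.05695.
\bibitem{Wang} S. Wang, C. Zhang, H. Qian and Z. Zhang. Improving the modified Nystr\"om method using spectral shifting. In \emph{KDD}, 2014.
\bibitem{WS} C. K. I. Williams and M. Seeger. Using the Nystr\"om method to speed up kernel machines. In \emph{Advances in Neural Information Processing Systems 13}, 2001.
\end{thebibliography}

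\appendix

\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

Apply Proposition~\ref{prop:weights} to $\Delta$ with $\alpha=1/(4q)$. Let $H$ be the set of rows whose weight differs from $1$, so that $|H|\le4qr$. Let $\Pi$ be the projector onto the range of $V\Delta$. Since $V$ is diagonal,
\[
V\Delta=\Pi V\Delta=\Pi\big((V\Delta)|_\Omega\big)+\Pi V\big(\Delta|_{\Omega^c}\big).
\]
By~\eqref{eq:inc}, applied to each column, the first term has Frobenius norm at most $\frac12\norm{V\Delta}_F$. The second has rank at most $r$ and spectral norm at most $b$. Therefore $\norm{\Delta_{H^c,:}}_F\le\norm{V\Delta}_F\le2b\sqrt r$.

\section{Proof of Proposition~\ref{prop:coarse}}\label{app:coarse}

We work with the rescaled matrix, for which the target error is $\nu$.

\paragraph{The search stops.}
Let $\mathrm i=\sqrt{-1}$. We have
\[
\det(I+M^2)=|\det(M-\mathrm iI)|^2,\qquad (M-\mathrm iI)^{-1}=R+\mathrm i(I-P).
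\]
Multiplying the $j$th weight by $t$ replaces $M$ by $DMD$, where $D=I+(t-1)e_je_j^T$. Since $DMD-\mathrm iI=D(M-\mathrm iD^{-2})D$, the matrix determinant lemma gives
\[
\frac{\det(DMD-\mathrm iI)}{\det(M-\mathrm iI)}
=t^2\Big(1-\mathrm i(t^{-2}-1)\big(R_{jj}+\mathrm i(1-P_{jj})\big)\Big)
=1-(1-t^2)(P_{jj}+\mathrm iR_{jj}).
\]
The identity $P^2+R^2=P$ implies $P_{jj}^2+R_{jj}^2\le P_{jj}$. The squared modulus of the ratio is therefore at most $1+(t^4-1)P_{jj}$, and $\log\det(I+M^2)$ changes by at most $(t^4-1)P_{jj}$. With $t=\frac12$, move (a) changes $F$ by at most $-\frac{15}{16}\beta+\frac12\beta<-\frac14\beta$. With $t=2$, move (b) changes $F$ by at most $\frac{15}{60}\beta-\frac12\beta=-\frac14\beta$.

Adding a symmetric matrix $Z$ to $X$ replaces $M$ by $M-Z$. By the concavity of $\log\det$, the first term of~\eqref{eq:F} changes by at most
\[
\tr\Big((I+M^2)^{-1}(Z^2-MZ-ZM)\Big)\le\sum_{i,j}\big((R_{ij}-Z_{ij})^2-R_{ij}^2\big).
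\]
For each modified entry, move (c) thus changes $F$ by at most $-4\theta^2+\theta^2$, and move (d) by at most $\frac14\theta^2-\theta^2$. Both moves keep $X$ symmetric and $2d$-sparse.

Every move lowers $F$ by at least an absolute constant times $d^{-2}$. Since $F\ge0$, and initially $F\le n\log(1+\norm K_2^2)$ for the rescaled matrix, the bound on the number of moves follows.

\paragraph{The output.}
Consider the final state. Let $\Pi$ be the spectral projector of $M$ for the eigenvalues of modulus at least $1$. Put $r=\rank\Pi$ and $Y=M(I-\Pi)$. Comparing functions of the eigenvalues gives $P\preceq\Pi+Y^2\preceq2P$. Since move (a) does not apply,
\begin{equation}\label{eq:Y}
\Pi_{jj}\le2\beta,\qquad \norm Y_\row^2\le2\beta,\qquad \norm Y_2\le1 .
\end{equation}
Moreover, $R-Y=g(M)$, where $g(\mu)=\mu/(1+\mu^2)$ for $|\mu|\ge1$ and $g(\mu)=-\mu^3/(1+\mu^2)$ otherwise. In both cases $|g(\mu)|\le\mu^2/(1+\mu^2)$. The Cauchy--Schwarz inequality in the eigenbasis of $M$ then gives
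\begin{equation}\label{eq:RY}
|R_{ij}-Y_{ij}|\le\sqrt{P_{ii}P_{jj}}\le\beta\qquad\text{for all }i,j .
\end{equation}
We have $WKW=M\Pi+X+Y$, and the weights equal $1$ on $J^c$. Restrict the three terms to $J^c\times J^c$ and multiply them by $\delta/\nu$ to obtain $L_0,S_0,Y_0$. The bounds on $Y_0$ follow from~\eqref{eq:Y}, because $1/\nu=O(\sqrt d)$ and $\sqrt\beta/\nu=O(1)$.

\paragraph{Comparison with a decomposition.}
Suppose that the original matrix has a $(k,d,\delta)$-decomposition. Rescaling it and multiplying by $W$ on both sides gives a $(k,d,\nu)$-decomposition $WKW=L+S+N$. Put $r'=r+k$. The matrix
\begin{equation}\label{eq:Delta}
\Delta=L-M\Pi=Y-N+X-S
\end{equation}
has rank at most $r'$. The set $\Omega=\supp X\cup\supp S$ is symmetric and $3d$-sparse. Let $E=(Y-N)|_\Omega$. By~\eqref{eq:mask}, \eqref{eq:Y} and~\eqref{eq:const},
\begin{equation}\label{eq:NE}
\norm{N+E}_2\le\nu+\sqrt{3d}\,\big(\sqrt{2\beta}+\nu\big)\le0.01 .
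\end{equation}
Hence $\Delta|_{\Omega^c}=Y-N-E$ has spectral norm at most $1.01$. Proposition~\ref{prop:structure} provides a set $H$ with
\begin{equation}\label{eq:H}
|H|\le12dr',\qquad \norm{\Delta_{H^c,:}}_F^2\le5r' .
\end{equation}

\paragraph{The rank.}
Restricting~\eqref{eq:Delta} to $\Omega$ gives $S-X=E-\Delta|_\Omega$, and so
\[
M=L+(N+E)-\Delta|_\Omega .
\]
Let the columns of $U\in\mathbb R^{n\times r}$ be orthonormal eigenvectors of $M$ with $UU^T=\Pi$. Write $MU=U\Lambda$, so that $\norm{\Lambda^{-1}}_2\le1$. Then
\[
U=LU\Lambda^{-1}+(N+E)U\Lambda^{-1}-(\Delta|_\Omega)U\Lambda^{-1}.
\]
Let $U'$ be $LU\Lambda^{-1}$ with the rows in $H$ set to zero. It has rank at most $k$. Using~\eqref{eq:Y}, \eqref{eq:NE}, \eqref{eq:H}, and~\eqref{eq:inc} for each row of $\Delta|_\Omega$, we get
\begin{align*}
\norm{U-U'}_F
&\le\norm{U_{H,:}}_F+\norm{(N+E)U}_F+\norm{(\Delta|_\Omega)_{H^c,:}\,U}_F\\
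&\le\sqrt{24\beta dr'}+0.01\sqrt r+\sqrt{30\beta dr'}\le0.05\sqrt{r'} .
\end{align*}
The matrix $U$ has $r$ singular values equal to $1$, so $\norm{U-U'}_F^2\ge r-k$. Thus $r-k\le(r+k)/400$. It follows that $\rank L_0\le r\le2k$ and $r'\le3k$.

\paragraph{The full rows.}
Let $\Phi$ be the set of full rows. A row $j\in\Phi$ has at least $d$ positions at which $X\ne0$ and $S=0$. By~\eqref{eq:Delta}, $\Delta+N=X+Y$ at these positions. Since move (d) does not apply, \eqref{eq:RY} shows that each such entry has modulus at least $\theta/2-\beta=\beta$. Therefore $\norm{\Delta_j}_2\ge\beta\sqrt d-\nu=\nu$. By~\eqref{eq:H},
\[
|\Phi|\le|H|+5r'/\nu^2=O(kd).
\]

\paragraph{The down-weighted rows.}
Let $j\in J\setminus(H\cup\Phi)$. Outside $\Omega$ we have $Y=\Delta+N$. If $(j,i)\in\Omega$ and $i\notin\Phi$, then $|Y_{ji}|\le2\theta+\beta\le3\theta$, by~\eqref{eq:RY} and because move (c) does not apply. Since move (b) does not apply either,
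\[
\frac\beta{60}\le P_{jj}\le\Pi_{jj}+\norm{Y_j}_2^2
\le\Pi_{jj}+2\norm{\Delta_j}_2^2+2\nu^2+27d\theta^2+\sum_{i\in\Phi}Y_{ji}^2 .
\]
By~\eqref{eq:const}, $2\nu^2+27d\theta^2\le448d\beta^2\le\beta/120$. Summing over $j$, and using~\eqref{eq:Y}, \eqref{eq:H} and the symmetry of $Y$, we obtain
\[
\frac\beta{120}\,|J\setminus(H\cup\Phi)|\le r+10r'+2\beta|\Phi|=O(k).
\]
Together with the bounds on $|H|$ and $|\Phi|$, this gives $|J|=O(kd)$.

\section{Proof of Proposition~\ref{prop:whole}}\label{app:whole}

Apply Proposition~\ref{prop:coarse}. If $k=0$, then $J$ is empty and we are done, so let $k\ge1$. Fix a $(k,d,\delta)$-decomposition $K=L+S+N$. Let $A$ be the $J\times J^c$ submatrix of $K$. Outside a set $Q$ of at most $d|J|$ columns, $A$ agrees with $L+N$.

We delete columns of $A$ by a filter of the kind used in robust statistics~\cite{DKK}. Each column has a counter, initially $0$. Let $A'$ consist of the remaining columns. While $\sigma_{2k}(A')>2\delta$, let $\ell_j$ be the diagonal entries of the projector onto the span of the $2k$ leading right singular vectors of $A'$. Increase the counters at the rates $\ell_j$ until one of them reaches $1$, and delete that column.

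Consider one round. The span of the $2k$ leading left singular vectors contains a $k$-dimensional subspace of vectors $x$ with $x^TL_{J,:}=0$. For nonzero such $x$, the vector $v=A'^Tx$ has norm greater than $2\delta\norm x_2$, whereas its part outside $Q$ has norm at most $\delta\norm x_2$. These vectors $v$ form a $k$-dimensional subspace of the leading right singular space, and each has at least $3/4$ of its squared norm on $Q$. Hence
\[
\sum_{j\in Q}\ell_j\ge\frac{3k}4=\frac38\sum_j\ell_j .
\]
The counters in $Q$ never total more than $|Q|$, so all the counters together never total more than $8|Q|/3$. The set $J'$ of deleted columns therefore has size at most $3d|J|=O(kd^2)$.

At the end, $A'=A_1+A_2$ with $\rank A_1\le2k$ and $\norm{A_2}_2\le2\delta$. Let $G=J\cup J'$. Form $L_1$ by adding $A_1$ and its transpose to $L_0$, in their positions. Form $Y_1$ from $Y_0$ and $A_2$ in the same way. Form $S_1$ by adding to $S_0$ the entries of $K$ on $(J\times G)\cup(G\times J)$. Then $K=L_1+S_1+Y_1$ and $\rank L_1\le6k$. Since $\norm{Y_1-Y_0}_2\le2\delta$, the bounds on $Y_1$ follow from those on $Y_0$.

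\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Assume first that we are given some $\delta>\opt_{k,d}(K)$. Fix a $(k,d,\delta)$-decomposition $K=L+S+N$, and apply Proposition~\ref{prop:whole}.

\paragraph{The value of~\eqref{eq:sdp} is at most $\delta$.}
The matrix
\[
\Delta=L-L_1=Y_1-N+S_1-S
\]
has rank at most $7k$. The set $\Omega=\supp S\cup\supp S_0$ is symmetric and $3d$-sparse. On the rows outside $G$, we have $\Delta|_{\Omega^c}=(Y_1-N)|_{\Omega^c}$. By~\eqref{eq:mask},
\[
\norm{(Y_1-N)|_{\Omega^c}}_2\le\norm{Y_1-N}_2+\sqrt{3d}\,\norm{Y_1-N}_\row=O(\sqrt d\,\delta).
\]
Apply Proposition~\ref{prop:structure} to $\Delta_{G^c,:}$. After $O(kd)$ rows are removed, the remaining rows have total squared norm $O(kd\delta^2)$. Only $O(kd)$ of these have norm greater than $\delta$, and we remove them as well. This gives a set $H\supseteq G$ with
\[
|H|=|G|+O(kd),\qquad \norm{\Delta_{H^c,:}}_F=O(\sqrt{kd}\,\delta),\qquad \norm{\Delta_{H^c,:}}_\row\le\delta .
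\]

Let $Z$ be $\Delta$ with its $H\times H$ block set to zero. It is symmetric, its rank is at most $14k$, and $\norm Z_F\le\sqrt2\,\norm{\Delta_{H^c,:}}_F$. Hence $\norm Z_*=O(k\sqrt d\,\delta)$.

Write $Y_1-N-Z=B+B'$, where $B$ is the restriction of the left-hand side to $H^c\times H^c$. Outside $H\times H$, the left-hand side equals $S-S_0$, which is supported on $\Omega$. Each row of $B$ therefore has at most $3d$ nonzeros, and its Euclidean norm is at most $\norm{Y_1}_\row+2\delta$. It follows that $\norm B_\infty=O(\sqrt d\,\delta)$.

The matrix $B'$ is supported on the rows and columns in $H$, and has at most $|H|^2+6d|H|$ nonzeros. Also,
\begin{equation}\label{eq:Bprime}
\norm{B'}_F\le\sqrt{2|H|}\,\norm{Y_1-N}_\row+\norm Z_F=O\big(\sqrt{|H|+kd}\,\delta\big).
\end{equation}
Since $|H|=O(kd^2)$, the Cauchy--Schwarz inequality gives $|B'|_1=O(k^{3/2}d^3\delta)$. For a large enough absolute constant $C_1$, the triple $(Z,B,B')$ is thus feasible. Its objective value is $\norm N_2\le\delta$.

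\paragraph{Rounding.}
Now let $(Z,B,B')$ denote a computed feasible point with objective value at most $(1+\varepsilon)\delta$. We approximate each of its three matrices within $\varepsilon\delta$ in the spectral norm.

Let $\widetilde Z$ retain the eigenvalues of $Z$ of modulus greater than $\varepsilon\delta$. Its rank is at most $\norm Z_*/(\varepsilon\delta)=O(k\sqrt d/\varepsilon)$.

If $B'=0$, put $\widetilde B'=0$. Otherwise, let $\widetilde B'$ retain the entries of $B'$ of modulus greater than $(\varepsilon\delta)^2/|B'|_1$. There are at most $|B'|_1^2/(\varepsilon\delta)^2=O(k^3d^6/\varepsilon^2)$ of them, and the squares of the other entries sum to at most $(\varepsilon\delta)^2$.

For $B$, consider the vectors $v_{ij}=|B_{ij}|^{1/2}\big(e_i,\operatorname{sign}(B_{ij})e_j\big)\in\mathbb R^{2n}$. They satisfy
\[
\sum_{i,j}v_{ij}v_{ij}^T=\begin{pmatrix}D&B\\B&D\end{pmatrix}\preceq2\norm B_\infty I,
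\qquad D=\operatorname{diag}\big(\norm{B_1}_1,\dots,\norm{B_n}_1\big).
\]
Apply Proposition~\ref{prop:bss} with $\gamma=\varepsilon/(2C_1\sqrt d)$. The upper right block of the reweighted sum has $O(nd/\varepsilon^2)$ nonzeros, and differs from $B$ by at most $2\gamma\norm B_\infty\le\varepsilon\delta$. Let $\widetilde B$ be the symmetric part of this block. It obeys the same bounds.

The matrices $\widehat L=L_1+\widetilde Z$ and $\widehat S=S_1+\widetilde B+\widetilde B'$ satisfy
\[
\norm{K-\widehat L-\widehat S}_2\le(1+4\varepsilon)\delta .
\]
Since $\rank L_1\le6k$ and $\nnz(S_1)\le2dn+|G|^2$, they have the sizes stated in (i).

\paragraph{The sizes in (ii).}
The principal submatrix of $K$ on $J^c$ inherits a $(k,d,\delta)$-decomposition. For this submatrix, Proposition~\ref{prop:coarse} already gives the conclusion of Proposition~\ref{prop:whole}, with $G$ empty. The construction above then has $|H|=O(kd)$. Since $\rank B'\le2|H|$, \eqref{eq:Bprime} gives $\norm{B'}_*=O(kd\delta)$, and we may merge $B'$ into $Z$.

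We therefore solve~\eqref{eq:sdp} with $B'=0$ and with the bound on $\norm Z_*$ raised to $O(kd\delta)$. Rounding gives rank $O(kd/\varepsilon)$ and $O(nd/\varepsilon^2)$ nonzeros. Finally, we add the rows and columns of $K$ in $J$ to $\widehat L$. This introduces no error and increases the rank by at most $2|J|=O(kd)$.

\paragraph{Choosing $\delta$.}
Run the procedure for $\delta=\tau(1+\varepsilon)^i$, $i=0,1,\dots$, up to the first value that exceeds $\norm K_2$. All its steps terminate whether or not a decomposition exists. Discard the outputs that violate the size bounds, and return the remaining output of least error. The smallest tested value that exceeds $\opt_{k,d}(K)$ is at most $\max\{\tau,(1+\varepsilon)\opt_{k,d}(K)\}$. The error is therefore at most $(1+9\varepsilon)\opt_{k,d}(K)+5\tau$. Replacing $\varepsilon$ by $\varepsilon/9$ and $\tau$ by $\tau/5$ completes the proof.

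\section{Runtime}\label{app:time}

We count operations on real numbers, and treat an eigendecomposition as costing $O(n^3)$ operations. Each move of the local search changes $M$ by a matrix of rank at most two. The resolvent $(M-\mathrm iI)^{-1}$, which determines $P$ and $R$, can therefore be updated in $O(n^2)$ operations. One search costs $O(n^3d^2\log(2+\norm K_2/\delta))$ operations.

The filter of Appendix~\ref{app:whole} uses at most $n$ singular value decompositions. Program~\eqref{eq:sdp} minimizes a Lipschitz convex function over a product of norm balls whose radii are polynomial multiples of $\delta$ (we may assume $k\le n$). The ellipsoid method solves it within $\varepsilon\delta$ in polynomial time. The rounding is polynomial by Proposition~\ref{prop:bss}, and Theorem~\ref{thm:main} tests $O(\varepsilon^{-1}\log(2+\norm K_2/\tau))$ values of $\delta$. Theorem~\ref{thm:universal} needs only $O(\log(2+d\norm K_2/\tau))$ local searches.

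\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

\paragraph{Selecting the scales.}
Assume $K\ne0$, and put $\tau'=\tau/(13C_0\sqrt d)$. Run the local search with $\delta=2\norm K_2,\ \norm K_2,\ \norm K_2/2,\dots$, down to the first value that is at most $\tau'$. Define the \emph{size} of a run to be $|J|+d\rank L_0$. By Proposition~\ref{prop:coarse}, a run with $\delta>\opt_{k,d}(K)$ has size at most $(C_0+2)dk$. In particular, the first run has size $0$.

For each $p\in\{0,1,2,4,8,\dots\}$, select the run with the smallest $\delta$ among those of size at most $p$. Number the distinct selected runs $l=0,\dots,m$ in order of decreasing $\delta$. Denote their data by $\delta_l,J_l,L^{(l)},S^{(l)},Y^{(l)}$, and let $p_l$ be the smallest $p$ that selects run $l$. Then
\[
p_0=0,\qquad \delta_l\le\delta_{l-1}/2,\qquad |J_l|+d\rank L^{(l)}\le p_l,\qquad \sum_{l'\le l}p_{l'}\le2p_l .
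\]

\paragraph{Consecutive runs nearly agree.}
Fix $l\ge1$, and restrict all matrices to the indices outside $J_{l-1}\cup J_l$. There, the matrix
\[
\Delta=L^{(l-1)}-L^{(l)}=\big(S^{(l)}-S^{(l-1)}\big)+\big(Y^{(l)}-Y^{(l-1)}\big)
\]
has rank $r\le2p_l/d$. Let $\Omega$ be the union of the supports of $S^{(l)}$ and $S^{(l-1)}$, which is $4d$-sparse. By~\eqref{eq:mask}, $\norm{\Delta|_{\Omega^c}}_2\le6C_0\sqrt d\,\delta_{l-1}$.

By Proposition~\ref{prop:structure}, after $16dr$ rows are removed, the remaining rows of $\Delta$ have total squared norm at most $144C_0^2dr\delta_{l-1}^2$. Hence at most $160dr\le320p_l$ rows of $\Delta$ have norm greater than $C_0\delta_{l-1}$. Let $H_l$ be the set of rows of the restricted matrix $S^{(l)}-S^{(l-1)}$ whose norm exceeds $3C_0\delta_{l-1}$. Since $\norm{Y^{(l)}-Y^{(l-1)}}_\row\le2C_0\delta_{l-1}$, we conclude that $|H_l|\le320p_l$.

\paragraph{Joining the runs.}
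Put $G_0=J_0=\emptyset$ and $G_l=G_{l-1}\cup J_l\cup H_l$, so that $|G_l|\le642p_l$. Let $D_l$ be the restriction of $S^{(l)}-S^{(l-1)}$ to $G_l^c\times G_l^c$. By~\eqref{eq:mask}, $\norm{D_l}_2\le6C_0\sqrt d\,\delta_{l-1}$. Define
\[
\widehat S=S^{(0)}+\sum_{l=1}^mD_l .
\]
Let $l(i)$ be the last $l$ for which $i\notin G_l$. The sum telescopes, and $\widehat S_{ij}=S^{(l)}_{ij}$ with $l=\min\{l(i),l(j)\}$. Every nonzero of $\widehat S$ is thus a nonzero in row $i$ of $S^{(l(i))}$ or in column $j$ of $S^{(l(j))}$. Therefore $\nnz(\widehat S)\le4dn$.

On $G_l^c\times G_l^c$ we have
\[
K-\widehat S=L^{(l)}+Y^{(l)}-\sum_{l'>l}D_{l'} .
\]
The terms after $L^{(l)}$ have total spectral norm at most $13C_0\sqrt d\,\delta_l$. The rows and columns in $G_l$ form a matrix of rank at most $2|G_l|$. Consequently,
\begin{equation}\label{eq:level}
\sigma_{1285p_l+1}(K-\widehat S)\le13C_0\sqrt d\,\delta_l .
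\end{equation}

Finally, fix $k\ge0$. The smallest tested $\delta$ that exceeds $\opt_{k,d}(K)$ is at most $\max\{2\opt_{k,d}(K),\tau'\}$, and its run has size at most $(C_0+2)dk$. Choose $p\in\{0,1,2,4,\dots\}$ with $(C_0+2)dk\le p\le2(C_0+2)dk$. The run $l$ selected by $p$ has $\delta_l\le\delta$ and $p_l\le p$. Substituting in~\eqref{eq:level} proves~\eqref{eq:universal} for any integer $C\ge2570(C_0+2)$.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Since $\rank K=m$, the assumption gives $\rank\widehat S\le(a+1)m$. At most $n/20$ rows of $\widehat S$ have more than $20a$ nonzeros. Remove their indices. The remaining principal submatrix has a column basis of at most $(a+1)m$ columns, each with at most $20a$ nonzeros. It therefore has at most $20a(a+1)m\le n/20$ nonzero rows. Removing these as well leaves a set $T$ of at least $0.9n$ indices such that $\widehat S$ vanishes on $T\times T$.

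At most $0.4m$ clusters have more than a quarter of their indices outside $T$. Each of the other clusters contributes an eigenvalue of at least $3/4$ to the principal submatrix of $K-\widehat S$ on $T$. There are at least $0.6m\ge a+1$ such clusters. Passing to a submatrix does not increase singular values, so $\sigma_{a+1}(K-\widehat S)\ge3/4$.

\end{document}
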